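\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\clip}{\operatorname{clip}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Consistent estimation of the Gaussian kernel matrix\\ for partially noisy data without rank deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian kernel matrix formed from noisy high dimensional vectors is biased.
For a fixed number of vectors, some of them noiseless, Aishima removed the bias as the dimension tends to infinity, provided that the target matrix is singular in the limit.
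This happens only when two of the signals coincide asymptotically.
We construct two estimators that are strongly consistent for full rank targets as well.
The first treats independent, not identically distributed noise.
We determine exactly when it is consistent, and show that for bounded signals it has the smallest worst case bias among estimators that never underestimate the noise level.
The second treats stationary noise, whose unknown distribution may differ from vector to vector, and does not need to be told which vectors are noiseless.
It is given by explicit matrix formulas and is consistent for generic signals with lighter than Gaussian tails, even if there are only two vectors.
\end{abstract}

\noindent
{\em Keywords}: Gaussian kernel, consistent estimation, partial noise, semidefinite programming, Hardy space

\section{Introduction}
Spectral clustering, kernel principal component analysis and many other methods see the data only through a kernel matrix, most often the Gaussian one.
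In high dimension, noise biases this matrix.
We study how to remove the bias when the number of data vectors is fixed.

We write $\|\cdot\|$ for the Euclidean or Hilbert space norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\odot$ for the Hadamard product, and $\preceq$ for the semidefinite order.
The vectors $\vec e_j$ form the standard basis, and $\vec 1$ is the vector of ones.
For $\vec x_1,\ldots,\vec x_n\in\R^d$ and a scale $c_d>0$, the Gaussian kernel matrix is
\begin{align*}
[K(\vec x_1,\ldots,\vec x_n)]_{ij}=\exp\left(-\frac{\|\vec x_i-\vec x_j\|^2}{c_d}\right).
\end{align*}
We observe $\vec x_i=\vec s_i+\vec\xi_i$ and wish to estimate the limit $K^{(\infty)}$ of $K(\vec s_1,\ldots,\vec s_n)$ as $d\to\infty$.

El Karoui~\cite{Karoui} showed that noise of a common level asymptotically multiplies the off-diagonal entries by a constant.
Landa, Coifman and Kluger~\cite{LCK} allowed unequal levels and recovered the doubly stochastic normalization of the kernel matrix.
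The distances themselves were recovered by Landa and Cheng~\cite{LC} and by Li, Kluger and Landa~\cite{LKL}, but these results require $n\to\infty$ and signals of low intrinsic dimension.
For fixed $n$, Aishima~\cite[Theorem~4]{Aishima} treated partial noise: a known subset of the vectors is noiseless, and the others share an unknown noise level.
His estimator uses the smallest eigenvalue of a Schur complement.
It is strongly consistent if $K^{(\infty)}$ is singular and its noiseless block is nonsingular.
Singularity, however, means that two signals coincide asymptotically (Proposition~\ref{prop:singular}), and for distinct signals that estimator is inconsistent by~\cite[Corollary~2]{Aishima}.

Our aim is to remove the rank deficiency assumption from this theorem. We do so for two noise models.
\begin{itemize}
\item For independent noise entries, the estimator of Theorem~\ref{thm:indep} is consistent for all signals covered by~\cite[Theorem~4]{Aishima}.
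It is also consistent whenever some linear combination of the noisy signals is an unknown entrywise Lipschitz function of the noiseless ones.
We give the exact condition for consistency, and Theorem~\ref{thm:opt} shows that the estimator is optimal in a one-sided sense.
\item For stationary noise, our main result, Theorem~\ref{thm:main}, needs no exact relation among the signals at all.
It also needs neither a common noise level nor knowledge of the noiseless subset.
It requires light tailed signals and a dependence condition that holds generically.
\end{itemize}
For example, both estimators are consistent for the linearly independent signals obtained by sampling $t,t^2,\ldots,t^n$ on $[0,1]$.
In~\cite{Aishima} the noise is only required to satisfy three limit relations, which are then verified for independent entries.
We assume independence or mixing directly. Remark~\ref{rem:sharp} shows that the limit relations alone would not suffice.

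The closest work to Theorem~\ref{thm:main} is in deconvolution.
Gassiat, Le Corff and Leh\'ericy~\cite{GLL} proved that a light tailed random vector with two suitably dependent blocks is identifiable under unknown noise with independent blocks.
Our tail and dependence conditions are adapted from theirs.
Their estimator, like the one in~\cite{CGL}, minimizes a contrast over a closed set of functions satisfying the dependence condition.
This set must be chosen in advance and must contain the truth, and no choice covers all signals because the condition is not closed.
The new point here is a single explicit estimator that is consistent on the whole class.
It combines the cross relation used in blind channel identification~\cite{XLTK} and in~\cite{GLL} with Szeg\H{o}'s extremal property of outer functions~\cite{Duren}.
Our first estimator combines local estimation of a residual variance (see~\cite{DGLW}) with the semidefinite program of minimum trace factor analysis~\cite{Shapiro}.
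The one-sided viewpoint goes back to Donoho~\cite{Donoho}.

Section~\ref{sec:setting} fixes the setting.
Sections~\ref{sec:indep} and~\ref{sec:stat} treat independent and stationary noise, respectively, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting and reduction to the signal norms}\label{sec:setting}
Fix $n\ge2$ and $0\le\ell\le n-1$, and let $m=n-\ell$. The model is
\begin{align*}
\vec x_i=\vec s_i\quad(i\le\ell),\qquad \vec x_i=\vec s_i+\vec\xi_i\quad(i>\ell),
\end{align*}
and we set $\vec\xi_i=\vec0$ for $i\le\ell$.
The signal entries $s_{ik}$ are deterministic and may depend on $d$.
The vector $\vec\xi_i$ consists of the first $d$ terms of a random sequence $(\xi_{ik})_{k\ge1}$.
We collect the $k$th entries in
\begin{align*}
\vec u_k=(s_{1k},\ldots,s_{nk})=(\vec a_k,\vec b_k)\in\R^\ell\times\R^m,\qquad
\vec\eta_k=(\xi_{\ell+1,k},\ldots,\xi_{nk})\in\R^m,
\end{align*}
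and let $\mu_d$ be the empirical distribution of $\vec u_1,\ldots,\vec u_d$.
Strong consistency means convergence with probability one as $d\to\infty$.
The letter $C$ denotes constants independent of $d$.

\begin{assumption}\label{as:s}
The limits $G_{ij}=\lim_{d\to\infty}d^{-1}\vec s_i^\top\vec s_j$ and $\gamma=\lim_{d\to\infty}c_d/d$ exist and are finite, and $\gamma>0$.
\end{assumption}

This is implied by Assumptions~1 and~3 of~\cite{Aishima}. It gives
$[K^{(\infty)}]_{ij}=\exp(-(G_{ii}+G_{jj}-2G_{ij})/\gamma)$.

\begin{proposition}\label{prop:singular}
The matrix $K^{(\infty)}$ is singular if and only if $d^{-1}\|\vec s_i-\vec s_j\|^2\to0$ for some $i<j$.
If, in addition, its leading $\ell\times\ell$ block is nonsingular, then $j>\ell$.
\end{proposition}
\begin{proof}
Since $G\succeq0$, it is the Gram matrix of $n$ points of $\R^n$, and $K^{(\infty)}$ is a Gaussian kernel matrix of these points.
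Such a matrix is positive definite if the points are distinct~\cite[Theorem~6.10]{Wendland}, and has two equal rows otherwise.
The same applies to the leading block.
\end{proof}

Our first noise model contains the one with independent entries treated in~\cite[Proposition~1]{Aishima}.

\begin{assumption}[independent noise]\label{as:indep}
The $\xi_{jk}$ $(j>\ell,\ k\ge1)$ are independent, with mean zero and uniformly bounded fourth moments.
There is a number $\bar\sigma^2$ such that $d^{-1}\sum_{k\le d}\E\xi_{jk}^2\to\bar\sigma^2$ for every $j>\ell$.
\end{assumption}

The second model is used together with a tail condition, which bounded signals satisfy.

\begin{assumption}[stationary noise]\label{as:stat}
The sequence $(\vec\eta_k)$ is strictly stationary, and its strong mixing coefficients satisfy $\sum_k k\alpha(k)<\infty$.
The components of $\vec\eta_1$ are independent, with mean zero and finite, possibly zero, variances.
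\end{assumption}

\begin{assumption}\label{as:tail}
There are $c>0$ and $\kappa>2$ such that $\sup_d\int\exp(c\|\vec u\|^\kappa)\,d\mu_d(\vec u)<\infty$.
\end{assumption}

We need two standard moment bounds.
Write $\|Z\|_4=(\E|Z|^4)^{1/4}$.
For independent centered real $Z_k$, expanding the fourth power gives
\begin{align}\label{eq:m1}
\Big\|\sum_kZ_k\Big\|_4^2\le2\sum_k\|Z_k\|_4^2 .
\end{align}
Under Assumption~\ref{as:stat}, if each $Z_k$ is a centered function of $\vec\eta_k$ with $|Z_k|\le1$, then
\begin{align}\label{eq:m2}
\E\Big|\sum_{k\le d}Z_k\Big|^4\le Cd^2 .
\end{align}
To see this, we may take the $Z_k$ real and put $\alpha(0)=1$.
For $k_1\le\cdots\le k_4$ with consecutive gaps $g_1,g_2,g_3$, the covariance inequality for bounded mixing variables~\cite[\S27]{Billingsley}, applied at the largest gap, gives
$|\E Z_{k_1}\cdots Z_{k_4}|\le4\alpha(\max_i g_i)+16\alpha(g_1)\alpha(g_3)$.
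The sum of these bounds is at most $Cd\sum_{g<d}(g+1)^2\alpha(g)+Cd^2=O(d^2)$.

\begin{lemma}\label{lem:gram}
Let Assumption~\ref{as:s} hold, together with either Assumption~\ref{as:indep} or Assumptions~\ref{as:stat} and~\ref{as:tail}.
Then, with probability one, $d^{-1}\vec x_i^\top\vec x_j\to G_{ij}$ for $i\ne j$, and $d^{-1}\vec1^\top\vec\xi_j\to0$.
Under Assumption~\ref{as:indep}, also $d^{-1}\|\vec\xi_j\|^2\to\bar\sigma^2$ and $d^{-1}\|\vec x_j\|^2\to G_{jj}+\bar\sigma^2$ for $j>\ell$.
\end{lemma}
\begin{proof}
The terms involving only noise converge by Kolmogorov's strong law in the first case and by the ergodic theorem in the second.
It remains to show $d^{-1}\vec s_i^\top\vec\xi_j\to0$.
In the first case its fourth moment is $O(d^{-2})$ by~\eqref{eq:m1}, so the Borel--Cantelli lemma applies.
In the second case write $\xi_{jk}=\xi'_k+\xi''_k$, where $\xi'_k$ is a centered truncation of $\xi_{jk}$ and $\E(\xi''_k)^2\le\epsilon^2$.
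Since $\max_k|s_{ik}|=O(\log d)$, \eqref{eq:m2} and the Borel--Cantelli lemma give $d^{-1}\sum_ks_{ik}\xi'_k\to0$.
The Cauchy--Schwarz inequality and the ergodic theorem give $\limsup|d^{-1}\sum_ks_{ik}\xi''_k|\le\epsilon\sqrt{G_{ii}}$.
Now let $\epsilon\to0$.
\end{proof}

Thus only the $G_{ii}$ with $i>\ell$ remain to be estimated.
Given estimates $\widehat G_{ii}$ of them, put $\widehat G_{ii}=d^{-1}\|\vec x_i\|^2$ for $i\le\ell$ and define
\begin{align}\label{eq:Khat}
[\widehat K]_{ii}=1,\qquad
[\widehat K]_{ij}=\exp\left(-\frac{d\,\widehat G_{ii}+d\,\widehat G_{jj}-2\vec x_i^\top\vec x_j}{c_d}\right)\quad(i\ne j).
\end{align}

\section{Estimator with strong consistency for independent noise}\label{sec:indep}
In this section $\ell\ge1$, as in~\cite[\S4]{Aishima}.

\subsection{Construction and asymptotic analysis}
We use the noiseless vectors to sort the coordinates.
Tile $\R^\ell$ by half-open cubes of side $h_d=d^{-1/(2\ell+2)}$, and partition $\{1,\ldots,d\}$ into nonempty cells $I$ according to the cube containing $\vec a_k$.
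At most $Cdh_d^2$ indices have $\|\vec a_k\|>1/h_d$, and the others occupy at most $Ch_d^{-2\ell}$ cubes.
Hence the number of cells satisfies
\begin{align}\label{eq:r}
r\le Cd^{\ell/(\ell+1)}.
\end{align}

For a probability vector $\vec w\in\R^m$, let $\mathcal Y_{\vec w}$ be the compact convex set of matrices $Y\succeq0$ with diagonal $\vec w$.
For symmetric $\Gamma$, put $\psi_{\vec w}(\Gamma)=\min_{Y\in\mathcal Y_{\vec w}}\tr(Y\Gamma)$. Then
\begin{align}\label{eq:psi}
\psi_{\vec w}(\Gamma+\diag\vec\delta)=\psi_{\vec w}(\Gamma)+\vec w^\top\vec\delta,\qquad
|\psi_{\vec w}(\Gamma)-\psi_{\vec w}(\Gamma')|\le\|\Gamma-\Gamma'\|_{\rm F}.
\end{align}
For $\vec y_1,\ldots,\vec y_d\in\R^m$ with cell means $\bar{\vec y}_I$, define
\begin{align*}
\Gamma_I(\vec y)=\frac1d\sum_{k\in I}(\vec y_k-\bar{\vec y}_I)(\vec y_k-\bar{\vec y}_I)^\top,\qquad
\Theta_d(\vec y)=\min_{\vec w}\sum_I\psi_{\vec w}(\Gamma_I(\vec y)).
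\end{align*}
This is one semidefinite program. With a single cell it reduces to a smallest eigenvalue.

\medskip\noindent
[Estimator for independent noise]
\begin{itemize}
\item Form the cells from $\vec x_1,\ldots,\vec x_\ell$.
\item Evaluate $\widehat\sigma^2=\Theta_d(\vec b+\vec\eta)$ from the entries of $\vec x_{\ell+1},\ldots,\vec x_n$.
\item Insert $\widehat G_{ii}=d^{-1}\|\vec x_i\|^2-\widehat\sigma^2$ $(i>\ell)$ into~\eqref{eq:Khat}.
\end{itemize}

Let $\theta_d=\Theta_d(\vec b)\ge0$ be the value obtained without noise.
For a compactly supported distribution $\mu$ of $(A,B)\in\R^\ell\times\R^m$, let $\Gamma(A)$ be the conditional covariance matrix of $B$ given $A$, and put
\begin{align*}
\theta(\mu)=\inf_{\vec w}\E\,\psi_{\vec w}(\Gamma(A)).
\end{align*}

\begin{theorem}\label{thm:indep}
Under Assumptions~\ref{as:s} and~\ref{as:indep}, $\widehat\sigma^2-\theta_d\to\bar\sigma^2$ with probability one.
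The estimator $\widehat K$ is strongly consistent if and only if $\theta_d\to0$. Moreover:
\begin{itemize}
\item[(a)] We have $\theta_d\to0$ if $d^{-1}\sum_k(\vec v^\top\vec b_k-\rho(\vec a_k))^2\to0$ for some unit vector $\vec v$ and some Lipschitz function $\rho$.
This holds, in particular, if $K^{(\infty)}$ is singular and its leading $\ell\times\ell$ block is nonsingular.
\item[(b)] If the signal entries are uniformly bounded and $\mu_d\to\mu$ weakly, then $\limsup\theta_d\le\theta(\mu)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $D_I$ be the diagonal part of $d^{-1}\sum_{k\in I}\vec\eta_k\vec\eta_k^\top$. Then
\begin{align*}
\Gamma_I(\vec b+\vec\eta)&=\Gamma_I(\vec b)+D_I+E_I-d^{-1}|I|\,\bar{\vec\eta}_I\bar{\vec\eta}_I^\top,\\
E_I&=\frac1d\sum_{k\in I}\left((\vec b_k-\bar{\vec b}_I)\vec\eta_k^\top+\vec\eta_k(\vec b_k-\bar{\vec b}_I)^\top+\vec\eta_k\vec\eta_k^\top\right)-D_I .
\end{align*}
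Lemma~\ref{lem:gram} gives $\sum_ID_I\to\bar\sigma^2I_m$.

The cells are deterministic, so the variables $Z_I=\|E_I\|_{\rm F}$ are independent.
Each entry of $E_I$ is a sum of independent centered terms in which no noise entry is squared.
Thus~\eqref{eq:m1} gives
\[
\sum_I\|Z_I\|_4^2\le Cd^{-2}\sum_k(1+\|\vec b_k\|^2)\le C/d .
\]
Hence $\sum_IZ_I$ has mean at most $C\sqrt{r/d}$ and, by~\eqref{eq:m1} again, centered fourth moment at most $Cd^{-2}$.
Next, $d^{-1}\sum_I|I|\|\bar{\vec\eta}_I\|^2=d^{-1}\sum_j\vec\xi_j^\top\Pi\vec\xi_j$, where $\Pi$ is the orthogonal projector of rank $r$ that averages over cells.
This quadratic form has mean at most $Cr/d$ and variance at most $Cd^{-2}\|\Pi\|_{\rm F}^2=Cr/d^2$.
By~\eqref{eq:r} and the Borel--Cantelli lemma, both error sums tend to zero with probability one.

Now~\eqref{eq:psi} shows that $\sum_I\{\psi_{\vec w}(\Gamma_I(\vec b+\vec\eta))-\psi_{\vec w}(\Gamma_I(\vec b))\}\to\bar\sigma^2$ uniformly in $\vec w$, which proves the first assertion.
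By Lemma~\ref{lem:gram}, $\widehat G_{ii}+\theta_d\to G_{ii}$ for $i>\ell$.
So $\theta_d\to0$ is sufficient for consistency, and the $(1,n)$ entry of~\eqref{eq:Khat} shows that it is necessary.

For (a), use $Y=\vec v\vec v^\top$ in every cell.
Replacing $\vec v^\top\bar{\vec b}_I$ by the value of $\rho$ at a point of the cube can only increase the sum of squares. Therefore
$\theta_d\le2d^{-1}\sum_k(\vec v^\top\vec b_k-\rho(\vec a_k))^2+Ch_d^2\to0$.
In the singular case take $i<j$ from Proposition~\ref{prop:singular}.
If $i\le\ell$, choose $\vec v=\vec e_{j-\ell}$ and $\rho(\vec a)=a_i$.
Otherwise choose $\vec v=(\vec e_{i-\ell}-\vec e_{j-\ell})/\sqrt2$ and $\rho=0$.

For (b), fix $\vec w$ and $\epsilon>0$.
Selecting from a finite net of $\mathcal Y_{\vec w}$, we obtain a measurable $Y(\vec a)\in\mathcal Y_{\vec w}$ with $\tr(Y(\vec a)\Gamma(\vec a))\le\psi_{\vec w}(\Gamma(\vec a))+\epsilon$.
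With $\vec\rho(\vec a)=\E[B\mid A=\vec a]$, the function
\[
Q(\vec a,\vec b)=(\vec b-\vec\rho(\vec a))^\top Y(\vec a)(\vec b-\vec\rho(\vec a))
\]
satisfies $\int Q\,d\mu\le\E\psi_{\vec w}(\Gamma(A))+\epsilon$.
Approximate $Y$ and $\vec\rho$ in $L^2$ by Lipschitz functions, and project their values onto $\mathcal Y_{\vec w}$ and onto a ball containing the range of $B$.
At the cost of another $\epsilon$, we may thus take both bounded and Lipschitz.
Freezing them on each cube gives $\theta_d\le\int Q\,d\mu_d+O(h_d)$, and the right side tends to $\int Q\,d\mu$.
\end{proof}

For example, let $s_{ik}=f_i(k/d)$ with continuous $f_i$, and suppose that $(f_1,\ldots,f_\ell)$ is injective on $[0,1]$.
Then $B$ is a function of $A$, so $\theta(\mu)=0$ whatever $f_{\ell+1},\ldots,f_n$ are.

\subsection{Optimality among conservative estimators}
Call an estimator $\check\sigma^2$ \emph{conservative} if $\liminf\check\sigma^2\ge\bar\sigma^2$ with probability one whenever Assumptions~\ref{as:s} and~\ref{as:indep} hold.
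Our $\widehat\sigma^2$ is conservative by Theorem~\ref{thm:indep}.
The noise level implicit in Aishima's estimator satisfies the same inequality when the noiseless block is nonsingular~\cite[Corollary~2]{Aishima}.

\begin{theorem}\label{thm:opt}
Let $\mu$ have compact support, let $0<t<\theta(\mu)$, and draw $\vec u_1,\vec u_2,\ldots$ independently from $\mu$.
To almost every such signal one can attach a noise satisfying Assumption~\ref{as:indep} so that every conservative estimator has
\[
\liminf_{d\to\infty}\check\sigma^2\ge\bar\sigma^2+t\quad\text{with probability one}.
\]
Consequently, over bounded signals with $\mu_d\to\mu$ and all admissible noises, the least possible worst case asymptotic bias of a conservative estimator is $\theta(\mu)$, and $\widehat\sigma^2$ attains it.
\end{theorem}
\begin{proof}
We construct a second, smaller signal that produces the same data. Fix $t<t'<\theta(\mu)$.

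\emph{Step 1: a diagonal that can be removed.}
Let $\mathcal D\subset\R^m$ be the set of vectors $\E\vec\delta(A)$, where $\vec\delta$ is bounded and measurable and $\diag\vec\delta(A)\preceq\Gamma(A)$.
This set is convex and is stable under decreasing coordinates.
Semidefinite duality gives $\psi_{\vec w}(\Gamma)=\sup\{\vec w^\top\vec\delta:\diag\vec\delta\preceq\Gamma\}$, because the maximization is strictly feasible.
The supremum may be restricted to rational $\vec\delta$.
Enumerate the rational vectors starting with $\vec0$, and for each value of $A$ take the best feasible one among the first $L$.
Letting $L\to\infty$, monotone convergence yields
\[
\sup_{\vec y\in\mathcal D}\vec w^\top\vec y\ge\E\psi_{\vec w}(\Gamma(A))>t'
\]
for every probability vector $\vec w$.
A hyperplane separating $t'\vec1$ from $\mathcal D$ would have a nonnegative normal and contradict this.
Hence there is an admissible $\vec\delta$ with $\E\vec\delta(A)=t'\vec1$.

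\emph{Step 2: a second signal.}
Conditionally on $A$, we construct a uniformly bounded $V\in\R^m$ with second moment matrix $\Gamma-\diag\vec\delta+(t'-t)I_m$, such that each product $\prod_{j\in T}V_j$, $T\subset\{1,\ldots,m\}$, has the same mean as the corresponding product for $B-\E[B\mid A]$.
It is a mixture of three kinds of components.
\begin{itemize}
\item With probability $1/2$, let $V=\pm\sqrt{2m}\,(\Gamma-\diag\vec\delta)^{1/2}\vec e_i$, with uniform sign and index.
This supplies the required means for $|T|=1,2$.
For $|T|\ge3$ it leaves a bounded discrepancy $\Delta_T$.
\item For each $T$ with $|T|\ge3$, with a small probability $\tau$, let $V_j=0$ for $j\notin T$ and $V_j=\pm|\Delta_T/\tau|^{1/|T|}$ for $j\in T$.
The signs are uniform subject to $\prod_{j\in T}V_j=\Delta_T/\tau$.
This corrects the product over $T$, affects no other nonempty product, and adds $O(\tau^{1/3})$ to the diagonal second moments.
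\item With the remaining probability, use independent signs, with amplitudes chosen so that the last two kinds of components add exactly $t'-t$ to each diagonal second moment.
This is possible for a small fixed $\tau$, and it affects no nonempty product.
\end{itemize}
Put $B'=\E[B\mid A]+V$. Then $B'$ is bounded and, for all $T$ and $j$,
\begin{align}\label{eq:match}
\E\Big[\prod_{i\in T}B'_i\,\Big|\,A\Big]=\E\Big[\prod_{i\in T}B_i\,\Big|\,A\Big],\qquad \E(B'_j)^2=\E B_j^2-t .
\end{align}

\emph{Step 3: the noise.}
Let $M$ exceed all $|B_j|$ and $|B'_j|$, and put $M_j=(M^2+\E B_j^2)^{1/2}$.
Round each entry of the $j$th noisy signal independently to $\pm M_j$, preserving its mean.
Given $A$, the sign pattern $(\epsilon_j)$ has probability $\E[\prod_j(1+\epsilon_jB_j/M_j)/2\mid A]$.
By~\eqref{eq:match}, the data have the same distribution whether the signals are drawn from $(A,B)$ or from $(A,B')$.
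For almost every signal, Assumptions~\ref{as:s} and~\ref{as:indep} hold, with noise level $M^2$ in the first case and $M^2+t$ in the second.
In the second case a conservative estimator has $\liminf\check\sigma^2\ge M^2+t$ with probability one.
The same is therefore true in the first.

The last assertion follows by letting $t\uparrow\theta(\mu)$ and using Theorem~\ref{thm:indep}(b).
\end{proof}

\section{Estimator with strong consistency for generic signals under stationary noise}\label{sec:stat}
The noise in Theorem~\ref{thm:opt} varies with the coordinate so as to hide the signal.
We now show that much more is possible under Assumptions~\ref{as:stat} and~\ref{as:tail}.

We allow $\ell=0$.
The indices $\ell+1,\ldots,n$ are divided into known \emph{groups}, within each of which the $\xi_{j1}$ have the same distribution.
A single group corresponds to partial noise with a common distribution.
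Taking $\ell=0$ and groups of size one uses no information about which vectors are noisy.

\subsection{A dependence condition on the signals}
Let $U=(U_1,\ldots,U_n)$ have a distribution $\mu$ with all exponential moments, and let $U_{-j}$ be $U$ without its $j$th component.
Put $\Phi_\mu(\vec\zeta)=\E\exp(\ii\vec\zeta^\top U)$ for $\vec\zeta\in\C^n$.
Call $z\in\C$ a \emph{common zero} of a group $J$ if
\begin{align}\label{eq:zero}
\E[\,e^{\ii zU_j}\mid U_{-j}\,]=0\quad\text{almost surely, for every }j\in J .
\end{align}
By uniqueness of Fourier transforms, this says that $\Phi_\mu(z\vec e_j+\vec w)=0$ for all $j\in J$ and all real $\vec w$ with $w_j=0$.
By analyticity it suffices to check $\vec w$ near $\vec0$.

\begin{assumption}\label{as:dep}
For every weak limit point $\mu$ of $(\mu_d)$, no group has a common zero.
\end{assumption}

For $n=2$ and two groups of size one, this is condition H2 of~\cite{GLL}.
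Merging groups weakens it.
For instance, a group with two members whose characteristic functions share no complex zero has no common zero, even if all the $U_j$ are independent.
The following criteria are close to those in~\cite{GLL,CGL}.

\begin{proposition}\label{prop:generic}
A group containing $j$ has no common zero in either of the following cases.
\begin{itemize}
\item[(a)] With positive probability, the conditional distribution of $U_j$ given $U_{-j}$ is a point mass.
\item[(b)] The support of $\mu$ is compact, and some linear form not involving $u_j$ has a unique maximizer on it.
\end{itemize}
Among the distributions on a cube, with the weak topology, those for which no group has a common zero form a dense $G_\delta$ set.
\end{proposition}
\begin{proof}
Part (a) holds because the exponential function never vanishes.
In (b), let $L$ be the form and $\vec u^*$ its maximizer.
Then $\E[e^{\ii zU_j}e^{\lambda L(U)}]/\E e^{\lambda L(U)}\to e^{\ii zu_j^*}\ne0$ as $\lambda\to\infty$, which excludes~\eqref{eq:zero}.
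If no coordinate of $\vec u$ is an atom of the corresponding marginal of $\mu$, then $(1-\epsilon)\mu+\epsilon\delta_{\vec u}$ satisfies (a) for all $j$. This proves density.
Finally, $\Phi_\mu(z\vec e_j+\vec w)$ is jointly continuous in $(\mu,z)$, so the distributions having a common zero in $|z|\le R$ form a closed set for each $R$.
\end{proof}

The rank assumptions of~\cite[Theorem~4]{Aishima} give $U_j=U_i$ for some $i<j$ with $j>\ell$.
By (a), they imply Assumption~\ref{as:dep} for a single group.
By (b), if $s_{ik}=f_i(k/d)$ with continuous $f_i$, and two of the $f_i$ each have a unique maximizer, then Assumption~\ref{as:dep} holds for every grouping.

\subsection{A constrained least squares problem}
Fix $i>\ell$ and let $J$ be its group.
Let $\pi_j$ be the standard Gaussian measure on $\{\vec w\in\R^n:w_j=0\}$, and let $\mathcal H=\bigoplus_{j\in J}L^2(\pi_j)$.
With $\widehat\Phi(\vec\zeta)=d^{-1}\sum_k\exp(\ii\sum_h\zeta_hx_{hk})$, define for real $t$
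\begin{align*}
\widehat f(t)=\widehat\Phi(t\vec e_i)\in\C,\qquad
\widehat g(t)=\big(\vec w\mapsto\widehat\Phi(t\vec e_j+\vec w)\big)_{j\in J}\in\mathcal H,\qquad
\widehat F=(\widehat f,\widehat g).
\end{align*}
The expectations of $\widehat f$ and $\widehat g$ share the characteristic function of the noise as a factor.
We look for the smallest holomorphic pair that is nearly proportional to $(\widehat f,\widehat g)$.

For a holomorphic function $P(z)=\sum_kP_kz^k$ on $|z|<R$ with values in a Hilbert space, the Hardy norm is
\[
\|P\|_R^2=\sum_k\|P_k\|^2R^{2k}=\lim_{r\uparrow R}\frac1{2\pi}\int_0^{2\pi}\|P(re^{\ii\vartheta})\|^2d\vartheta .
\]
Let $N=\lceil\log(d+1)\rceil$ and $t_\nu=\nu/(2N)$ for $1\le\nu\le N$. For $R\ge1$, consider
\begin{align}\label{eq:ls}
\Lambda_R=\min_{p(0)=1}\ \Big\{\|p\|_R^2+\|q\|_R^2+d^{1/4}\sum_{\nu=1}^N\|p(t_\nu)\widehat g(t_\nu)-\widehat f(t_\nu)q(t_\nu)\|^2\Big\},
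\end{align}
where $p$ is scalar and $q$ is $\mathcal H$-valued.
The minimizer $(p_R,q_R)$ exists and is unique, and $\Lambda_R\ge1$. Put
\begin{align}\label{eq:vR}
v_R=\re\big(p_R'(0)^2-p_R''(0)\big)=-\re(\log p_R)''(0).
\end{align}

Only $N\times N$ matrices are needed to solve~\eqref{eq:ls}. Let $D=\diag(\widehat f(t_\nu))$ and
\begin{align*}
[S]_{\nu\nu'}&=(1-t_\nu t_{\nu'}/R^2)^{-1},\\
[M]_{\nu\nu'}&=\langle\widehat g(t_{\nu'}),\widehat g(t_\nu)\rangle
=\frac1{d^2}\sum_{j\in J}\sum_{k,k'}\exp\Big(\ii t_{\nu'}x_{jk'}-\ii t_\nu x_{jk}-\frac12\sum_{h\ne j}(x_{hk}-x_{hk'})^2\Big).
\end{align*}
If $V$ denotes evaluation at the nodes, then $VV^*=S$.
Eliminating $q$ leaves $\|p\|_R^2+(Vp)^*W(Vp)$, where $W=(DSD^*+d^{-1/4}I_N)^{-1}\odot M$.
The minimizer is $\Lambda_R(I+V^*WV)^{-1}1$, that is,
\begin{align}\label{eq:explicit}
\vec\lambda=(I_N+WS)^{-1}W\vec1,\qquad
\Lambda_R=\frac1{1-\vec1^\top\vec\lambda},\qquad
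p_R(z)=\Lambda_R\Big(1-\sum_\nu\frac{\lambda_\nu}{1-t_\nu z/R^2}\Big).
\end{align}

\subsection{Asymptotic analysis of the least squares problem}
Assumptions~\ref{as:stat} and~\ref{as:tail} are in force in this subsection.
Let $\varphi_h$ be the characteristic function of $\xi_{h1}$.
For $\mu$ equal to some $\mu_d$ or to a weak limit point, define $F_\mu=(f_\mu,g_\mu):\C\to\C\oplus\mathcal H$ by
\begin{align*}
f_\mu(z)=\Phi_\mu(z\vec e_i),\qquad
g_\mu(z)=\Big(\vec w\mapsto\Phi_\mu(z\vec e_j+\vec w)\prod_{h\ne j}\varphi_h(w_h)\Big)_{j\in J}.
\end{align*}
Put $\beta=\kappa/(\kappa-1)<2$.
Young's inequality gives $|z|\|\vec u\|\le c\|\vec u\|^\kappa+C|z|^\beta$.
Hence $F_\mu$ is entire and, with one constant $C_0$ for all these $\mu$,
\begin{align}\label{eq:growth}
\log\|F_\mu(z)\|\le C_0R^\beta\qquad(|z|\le R,\ R\ge1).
\end{align}
If $\mu_d\to\mu$ along a subsequence, then $F_{\mu_d}\to F_\mu$ pointwise, by uniform integrability and dominated convergence in $\vec w$.
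By~\eqref{eq:growth} and Cauchy's estimate, the convergence is locally uniform.
Since the $\varphi_h$ are continuous and nonzero near $0$, every zero of $F_\mu$ is a common zero of $J$.

\begin{lemma}\label{lem:sample}
With probability one, for all large $d$,
\begin{align}\label{eq:sample}
\max_\nu\|\widehat F(t_\nu)-\varphi_i(t_\nu)F_{\mu_d}(t_\nu)\|\le d^{-1/5}.
\end{align}
Whenever~\eqref{eq:sample} holds, for every $R\ge1$ and every bounded holomorphic $h$ on $|z|<R$ with $h(0)=1$,
\begin{align}\label{eq:upper}
\Lambda_R\le\|hF_{\mu_d}\|_R^2+(n+1)Nd^{-3/20}\sup|h|^2 .
\end{align}
\end{lemma}
\begin{proof}
The components of $\vec\eta_k$ are independent and $\varphi_j=\varphi_i$ for $j\in J$. Therefore $\E\widehat F(t)=\varphi_i(t)F_{\mu_d}(t)$.
By~\eqref{eq:m2} for each $\vec w$, followed by Jensen's inequality, $\E\|\widehat F(t)-\E\widehat F(t)\|^4\le Cd^{-2}$.
So~\eqref{eq:sample} fails with probability at most $CNd^{-6/5}$, which is summable.

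Now insert $(p,q)=hF_{\mu_d}$ into~\eqref{eq:ls}. The residual at a node is
\[
h\,\big\{f_{\mu_d}(\widehat g-\varphi_ig_{\mu_d})-(\widehat f-\varphi_if_{\mu_d})g_{\mu_d}\big\}.
\]
Its norm is at most $|h|\,\|F_{\mu_d}\|\,d^{-1/5}$, and $\|F_{\mu_d}\|^2\le n+1$ on the real line. This gives~\eqref{eq:upper}.
\end{proof}

Fix a weak limit point $\mu$ and write $F=(f,g)$ for $F_\mu$.
Let $v=-(\log f)''(0)$, which is the variance of $U_i$.
If $F$ has no zero in $|z|\le R$, define
\begin{align*}
H_R(z)=\frac1{2\pi}\int_0^{2\pi}\frac{Re^{\ii\vartheta}+z}{Re^{\ii\vartheta}-z}\log\|F(Re^{\ii\vartheta})\|\,d\vartheta\qquad(|z|<R).
\end{align*}
This function is holomorphic and $H_R(0)$ is real.
Its real part extends continuously to the closed disc, with boundary values $\log\|F\|$.
The next lemma identifies the limit of~\eqref{eq:ls} for a fixed radius.

\begin{lemma}\label{lem:limit}
Consider a realization for which~\eqref{eq:sample} holds for all large $d$, and a subsequence along which $\mu_d\to\mu$.
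If $R\ge1$ and $F$ has no zero in $|z|\le R$, then along this subsequence
\[
\log\Lambda_R\to2H_R(0),\qquad v_R\to v+\re H_R''(0).
\]
\end{lemma}
\begin{proof}
We have $\|F(z)\|/|e^{H_R(z)}|\to1$ uniformly as $|z|\uparrow R$.
Thus every holomorphic $h$ on $|z|<R$ with $h(0)=1$ satisfies
\begin{align}\label{eq:szego}
\|hF\|_R=\|he^{H_R}\|_R\ge e^{H_R(0)},
\end{align}
with equality exactly for $h_*=\exp(H_R(0)-H_R)$.
Since $h_*$ is bounded, \eqref{eq:upper} gives $\limsup\Lambda_R\le e^{2H_R(0)}$.

The minimizers are therefore bounded in the Hardy space.
Pass to any further subsequence along which they converge weakly, to $P=(p,q)$ say.
Then $p(0)=1$ and $\|P\|_R^2\le\liminf\Lambda_R$.
Fix $t\in(0,1/2)$ and choose nodes $t_\nu\to t$.
The minimizers have uniformly bounded derivatives on $|z|\le1/2$, so their values at $t_\nu$ converge weakly to $P(t)$.
By~\eqref{eq:sample}, $\widehat F(t_\nu)\to\varphi_i(t)F(t)$ in norm.
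Each squared residual in~\eqref{eq:ls} is at most $d^{-1/4}\Lambda_R\to0$. It follows that
\[
\varphi_i(t)\{p(t)g(t)-f(t)q(t)\}=0\qquad(0<t<1/2).
\]
As $\varphi_i\ne0$ near $0$, the identity theorem gives $pg=fq$ on $|z|<R$.

Hence $P=hF$, where $h=p/f$ is meromorphic and $h(0)=1$.
The function $h$ has no pole.
Indeed, for any $z_0$ in the disc there is a bounded linear functional $L$ with $LF(z_0)\ne0$, and $h=LP/LF$ near $z_0$.
So~\eqref{eq:szego} applies and gives
\[
e^{2H_R(0)}\le\|P\|_R^2\le\liminf\Lambda_R\le\limsup\Lambda_R\le e^{2H_R(0)} .
\]
Equality holds throughout, so $p=h_*f$ and $-(\log p)''(0)=v+H_R''(0)$.
Weak convergence implies convergence of Taylor coefficients.
Both limits are independent of the further subsequence, and the lemma follows.
\end{proof}

The remaining bias $\re H_R''(0)$ is small for large $R$.
Moreover, its increments are controlled by $H_{2R}(0)$, which Lemma~\ref{lem:limit} allows us to estimate.

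\begin{lemma}\label{lem:bias}
Let $R\ge1$. If $F$ has no zero in $|z|\le R$, then $|H_R''(0)|\le4C_0R^{\beta-2}$.
If $F$ has no zero in $|z|\le2R$, then
\[
|H_{2R}''(0)-H_R''(0)|\le4R^{-2}H_{2R}(0).
\]
\end{lemma}
\begin{proof}
Carath\'eodory's inequality states that $|H''(0)|\le4R^{-2}\re H(0)$ if $H$ is holomorphic with $\re H\ge0$ on $|z|<R$.
The function $\log\|F\|$ is subharmonic, so $\re H_R\ge\log\|F\|$ in the disc.
In particular, $H_R(0)\ge\log\|F(0)\|\ge0$.
By~\eqref{eq:growth}, Carath\'eodory's inequality applies to $C_0R^\beta-H_R$, which proves the first bound.
On $|z|=R$ we have $\re H_{2R}\ge\log\|F\|=\re H_R$, and hence $\re H_{2R}\ge\re H_R$ inside.
Applying the inequality to $H_{2R}-H_R$ proves the second bound.
\end{proof}

\subsection{Proposed estimator and its strong consistency}
Lemmas~\ref{lem:limit} and~\ref{lem:bias} recover $v$ if first $d\to\infty$ and then $R\to\infty$.
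They do not tell us how fast $R$ may grow with $d$, since the speed of convergence in Lemma~\ref{lem:limit} depends on the unknown signal.
We avoid choosing a radius by adding up the increments between dyadic radii, each cut off at its estimated bound.
With $\clip(x,T)=\max(-T,\min(x,T))$, define
\begin{align}\label{eq:vhat}
\widehat v_i=v_1+\sum_{R=1,2,4,\ldots,2^N}\clip\big(v_{2R}-v_R,\ 2R^{-2}\log\Lambda_{2R}\big).
\end{align}

\medskip\noindent
[Estimator for stationary noise]
\begin{itemize}
\item For each $i>\ell$ and $R=1,2,4,\ldots,2^{N+1}$, obtain $\Lambda_R$ and $v_R$ from~\eqref{eq:explicit} and~\eqref{eq:vR}.
\item Form $\widehat v_i$ by~\eqref{eq:vhat}.
\item Insert $\widehat G_{ii}=\widehat v_i+(d^{-1}\vec1^\top\vec x_i)^2$ $(i>\ell)$ into~\eqref{eq:Khat}.
\end{itemize}
The procedure uses neither $c$, $\kappa$ nor the noise distributions.
For fixed $n$ it takes $d^2(\log d)^{O(1)}$ operations in exact arithmetic.

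\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:s}, \ref{as:stat}, \ref{as:tail} and~\ref{as:dep}, this estimator satisfies
\[
\lim_{d\to\infty}\widehat K=\lim_{d\to\infty}K(\vec s_1,\ldots,\vec s_n)\quad\text{with probability one},
\]
whatever the rank of the limit.
\end{theorem}
\begin{proof}
Fix a realization for which the conclusions of Lemmas~\ref{lem:gram} and~\ref{lem:sample} hold for all $i>\ell$.
It suffices to show $\widehat G_{ii}\to G_{ii}$ for each such $i$.
The sequence $(\mu_d)$ is tight, so we may restrict attention to a subsequence along which $\mu_d\to\mu$.
By uniform integrability and Lemma~\ref{lem:gram}, $G_{ii}=\E U_i^2$ and $d^{-1}\vec1^\top\vec x_i\to\E U_i$.
It remains to prove $\widehat v_i\to v$.

By Assumption~\ref{as:dep}, $F$ has no zero.
For fixed $R$, Lemma~\ref{lem:limit} shows that the corresponding term of~\eqref{eq:vhat} tends to
\[
\clip\big(\re H_{2R}''(0)-\re H_R''(0),\ 4R^{-2}H_{2R}(0)\big)=\re H_{2R}''(0)-\re H_R''(0),
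\]
where the equality is Lemma~\ref{lem:bias}.
On the other hand, \eqref{eq:upper} with $h=1$ and~\eqref{eq:growth} give, for all large $d$,
\[
1\le\Lambda_R\le\exp(2C_0R^\beta)+1\qquad\text{simultaneously for all }R\ge1 .
\]
Hence the terms of~\eqref{eq:vhat} are bounded in absolute value by $CR^{\beta-2}$, with $C$ independent of $R$ and $d$.
This bound is summable over dyadic $R$ because $\beta<2$.
By dominated convergence,
\[
\widehat v_i\to v+\re H_1''(0)+\sum_{R=1,2,4,\ldots}\big(\re H_{2R}''(0)-\re H_R''(0)\big)
=v+\lim_{k\to\infty}\re H_{2^k}''(0)=v,
\]
where the last step is the first bound of Lemma~\ref{lem:bias}.
\end{proof}

\begin{remark}
The estimator is stable when Assumption~\ref{as:dep} fails mildly.
Suppose that all common zeros of $J$, for all limit points, have modulus larger than a dyadic number $R_0\ge1$.
In the proof above, the terms with $R<R_0$ still telescope, and the others sum to $O(R_0^{\beta-2})$.
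Thus $\limsup|\widehat G_{ii}-G_{ii}|\le CR_0^{\beta-2}$ with probability one, where $C$ depends only on $C_0$ and $\beta$.
\end{remark}

\begin{remark}\label{rem:sharp}
The hypotheses cannot simply be dropped.
Take $n=2$ and $\ell=1$, and draw the $\vec u_k$ as independent copies of $(U_1,U_2)$.
Let $\epsilon$ be an independent random sign and $Z$ an independent standard normal variable.
Each item below describes two models with the same distribution of the data and different $K^{(\infty)}$.
By Fubini's theorem, no estimator is strongly consistent for almost every signal of both models.
\begin{itemize}
\item[(i)] Dependence. Let $U_1$ be a random sign. Compare $U_2=\epsilon$ without noise to $U_2=0$ with noise $\epsilon$.
The only hypothesis of Theorem~\ref{thm:main} that fails is Assumption~\ref{as:dep}, in the first model.
\item[(ii)] Tails. Let $U_1$ be a random sign. Compare $U_2=U_1+Z$ without noise to $U_2=U_1$ with noise $Z$.
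All hypotheses hold, except that $\kappa=2$ in the first model. So the threshold $\kappa>2$ is sharp.
\item[(iii)] Stationarity. Let $U_1$ be uniform on $\{0,1\}$. Compare $U_2=U_1\epsilon$ without noise to $U_2=0$ with noise $U_1\epsilon$.
Both models satisfy Assumptions~\ref{as:s}, \ref{as:indep}, \ref{as:tail} and~\ref{as:dep}.
\item[(iv)] Limit relations only. Let $U_1$ be uniform on $\{-1,0,1\}$. Compare $U_2=U_1+3U_1^2-2$ without noise to $U_2=U_1$ with ``noise'' $3U_1^2-2$.
Both signals satisfy the conditions for consistency in Theorems~\ref{thm:indep} and~\ref{thm:main}.
Both noises satisfy the limit relations of~\cite[Assumption~5]{Aishima}, because $\E[U_1(3U_1^2-2)]=0$.
So these relations cannot replace Assumption~\ref{as:indep} or~\ref{as:stat}.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Rank deficiency is not needed for strongly consistent estimation of the Gaussian kernel matrix from a fixed number of partially noisy vectors.
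For independent noise it can be replaced by the condition $\theta_d\to0$, and for bounded signals the resulting estimator has the least worst case bias among conservative ones.
For stationary noise, one explicit estimator is consistent for generic light tailed signals, without a common noise level and without knowledge of the noiseless vectors.
As in~\cite{Aishima}, the results are asymptotic. We have not established rates of convergence or studied the conditioning of~\eqref{eq:explicit} in floating point arithmetic.

\end{document}
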